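# Capacity and Reliability of Structured Bandits under Global Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact constants for bandits under $\epsilon$-global Differential Privacy (DP) are known when the model is fixed and the error probability vanishes. They are governed by a divergence $\mathrm d_\epsilon$, and are attained by policies that pass each reward through a single private release. We study what happens when the number $M$ of hypotheses also grows. First, we prove a coding theorem for every $\epsilon$: the largest amount of information that a private experiment can resolve per participant is the $\mathrm d_\epsilon$-radius of its response laws. Second, we determine the exact joint cost of $M$ hypotheses and error probability $\delta$ in the high privacy regime. Without privacy these two costs add up, by Burnashev's theorem. Under privacy they add up for Bernoulli responses, but not in general. Third, we obtain the exact high privacy sample complexity of an arbitrary finite class of distributions. All three upper bounds come from one mechanism, which reuses the data across releases at almost no cost in $\epsilon$. Finally, we show that reuse can be essential: on some structured bandits, every policy that uses each reward once has $\Omega(1/\epsilon)$ times the optimal private regret.

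## 1. Introduction

A structured bandit models an experiment in which each observation can be informative about the whole environment. Think of a hospital that wants to know which of $M$ explanations of a disease is correct. It selects a test for each new patient, and the law of the outcome depends on the test and on the true explanation. It adapts later tests to earlier outcomes, stops when it is confident, and publishes the tests and its conclusion. The outcomes are medical data, so the publication should satisfy DP (Dwork et al., 2006) with respect to each of them. This is the $\epsilon$-global DP model of the bandit literature.

The length of the experiment depends on $M$ and on the allowed error probability $\delta$. Without privacy, and when any test can be designed, both prices are known. Each nat of $\log M$ costs $1/C$ observations, where $C$ is the capacity (Shannon, 1948). Each nat of $\log(1/\delta)$ costs $1/C_1$ observations, where $C_1$ is the largest Kullback–Leibler (KL) divergence between two outcome laws. Moreover, the two costs add up (Burnashev, 1976). *We study the private counterparts of these laws.*

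**Related Works.** Azize et al. (2025) found the private price of confidence for Bernoulli bandits. Their regret constant replaces KL by a quantity $\mathrm d_\epsilon$ that combines KL with Total Variation (TV). The same quantity appears in best-arm identification (Jourdan and Azize, 2025; Chen et al., 2026). Jacobsen et al. (2026), building on Canonne et al. (2019), showed that it is the optimal rate of private evidence between any two distributions. In all these results, the model is fixed.

The price of many hypotheses has been studied up to constant factors. Lower bounds use packing or private Fano inequalities (Hardt and Talwar, 2010; Acharya et al., 2021). Upper bounds use the exponential mechanism (McSherry and Talwar, 2007; Kasiviswanathan et al., 2011; Bun et al., 2019), which reserves half of the budget for its normalising constant. Work on private search (Tsitsiklis et al., 2018; Sun and Zhou, 2026) addresses a different problem, since it hides the target and not the respondents. Hence our first question:

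> Q1. *What is the exact private price of many hypotheses, and how does it combine with the price of confidence?*

Several private bandit algorithms discard old rewards (Sajed and Sheffet, 2019; Azize and Basu, 2022; Hu and Hegde, 2022). Azize et al. (2025) showed that this forgetting is unnecessary, as old noisy sums can be kept. Their algorithms still forget the raw rewards: each reward enters one noisy sum and is never read again. Hence our second question:

> Q2. *Can a private policy always afford to use each reward only once?*

**Aim and Contributions.**

1. *Private capacity* (Theorems 3 and 7a). For every $\epsilon$ and all response laws $(W_x)$, the optimal number of nats resolved per participant is $C_\epsilon=\min_Q\max_x \mathrm d_\epsilon(W_x,Q)$. A strong converse holds for adaptive policies.

2. *Private reliability* (Theorems 4 and 7b). For every channel, we determine the optimal expected length as $\epsilon$, $\delta$ and $1/M$ vanish at arbitrary relative speeds. It can be strictly smaller than the sum of the two prices. Thus, substituting $\mathrm d_\epsilon$ for KL in the classical theory gives a wrong answer.

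3. *Arbitrary finite classes* (Theorem 8). For i.i.d. data, we identify the exact coefficient of $1/\epsilon$ in the sample complexity. For example, learning a $d$-bit parity takes $(2\log 2+o(1))\,d/\epsilon$ samples.

4. *The price of forgetting* (Theorem 10). The answer to Q2 is negative, by a factor $\Omega(1/\epsilon)$ in regret.

## 2. Background

**Structured bandits.** A *channel* $W=(W_x)_{x\in\mathcal X}$ is a finite family of laws on a finite set $\mathcal Y$, not all equal. An *action* is a map $a:[M]\to\mathcal X$. Under hypothesis $\theta\in[M]$, playing $a$ returns a fresh response with law $W_{a(\theta)}$. A structured bandit is specified by its set of allowed actions. Every bandit with finitely many hypotheses, arms and reward values has this form.

In the *twenty questions* model (Rényi, 1961), all maps are allowed. In the *passive* model, $\mathcal X=[M]$ and only the identity is allowed.

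**Policies.** A policy is a randomised algorithm that plays actions $a_1,\dots,a_\tau$ adaptively and then outputs $\hat\theta\in[M]\cup\{\perp\}$. Its error is $\max_\theta\mathbb P_\theta(\hat\theta\ne\theta)$. Its *transcript* is $\omega=(a_1,\dots,a_\tau,\hat\theta)$. We write $\omega^t$ for the first $t$ symbols of $\omega$, or all of $\omega$ if it is shorter. Let $V(\omega^t\mid y)$ be the probability of this prefix when the policy is fed the fixed response list $y$.

**Definition 1 ($\epsilon$-global DP).** *A policy is $\epsilon$-global DP if $V(\omega^t\mid y)\le e^\epsilon V(\omega^t\mid y')$ for all prefixes and all lists $y,y'$ that differ in one entry.*

This is the View DP definition used by Azize et al. (2025), with the stopping decision and the answer included in the output.

**Objectives.** In the twenty questions model, consider $\epsilon$-global DP policies with error at most $\delta$. We let $M^\star(n,\delta)$ be the largest $M$ for which such a policy exists with $\tau\le n$. We let $T^\star(M,\delta)$ be the infimum of $\max_\theta\mathbb E_\theta\tau$ over such policies.

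**Information quantities.** Logarithms are natural, and $Pf$ is the mean of $f$ under $P$. We set
$$\mathrm d_\epsilon(P,Q)=\min_R\{\epsilon\,\mathrm{TV}(P,R)+\mathrm{KL}(R,Q)\},\qquad C_\epsilon=\min_Q\max_x \mathrm d_\epsilon(W_x,Q),$$
where $R$ and $Q$ range over all laws on $\mathcal Y$. Pinsker's inequality gives $\epsilon\mathrm{TV}-\epsilon^2/8\le \mathrm d_\epsilon\le\epsilon\mathrm{TV}$.

Let $\Delta(x,x')=\mathrm{TV}(W_x,W_{x'})$ and $D=\max\Delta$. For a law $P$ on $\mathcal X$ and independent $X,X'\sim P$, define
$$I(P)=\min_Q\mathbb E\,\mathrm{TV}(W_X,Q),\qquad J(P)=\mathbb E\,\Delta(X,X'),\qquad K(P)=\max_{z\in\mathcal X}\mathbb E\,\Delta(X,z).$$
Then $I\le J\le K\le D$. The uniform law $P_0$ on a pair at distance $D$ has $I(P_0)=D/2$. The next lemma is proved in Appendix B.

**Lemma 2.** *Let $F_y(u)=P(\{x:W_x(y)>u\})$ and $\psi(F,\lambda)=\min(F,\lambda)-F\lambda$.*

*(a) $I(P)=\max_{\lambda\in[0,1]}\sum_y\int_0^1\psi(F_y(u),\lambda)\,du$.*

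*(b) $J$ is concave.*

*(c) The empirical law $\hat P$ of $\ell$ independent draws from $P$ satisfies $\mathbb E\,I(\hat P)\ge(1-\ell^{-1/2})I(P)$.*

## 3. Lower Bounds under $\epsilon$-global DP

Both bounds of this section hold when all actions are allowed. They therefore apply to every structured bandit with channel $W$.

**Theorem 3 (Strong converse).** *For all $\epsilon>0$ and $\delta\in(0,1)$,*
$$\limsup_{n\to\infty}\tfrac1n\log M^\star(n,\delta)\le C_\epsilon.$$

Let $\mathcal K\subset\mathbb R^3$ be the convex hull of $(0,D,D)$ and of all the points $(I(P),J(P),K(P))$. Write $H=\log M$ and $L=\log(1/\delta)$. With inequalities read coordinatewise, define
$$\Phi(H,L)=\min\{\phi\ge0:\ \phi\cdot(i,j,k)\ge(H,\,L,\,H+L)\text{ for some }(i,j,k)\in\mathcal K\}.\tag{1}$$

**Theorem 4 (Lower bound on the expected length).** *As $(\epsilon,\delta,1/M)\to0$ in any manner,*
$$T^\star(M,\delta)\ge(1-o(1))\,\Phi(H,L)/\epsilon.$$

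**Implications.** Theorem 7 shows that both bounds are attained.

(a) *Yes/no questions.* Suppose each answer is wrong with probability $p<1/2$. By symmetry and convexity the best $Q$ is uniform, and
$$C_\epsilon=\begin{cases}\mathrm{kl}(p,1/2)&\text{if }\epsilon\ge\log\frac{1-p}{p},\\[2pt] \log\frac{2}{1+e^{-\epsilon}}-\epsilon p&\text{otherwise.}\end{cases}$$
In the first case, privacy is free. For $p=0$ and small $\epsilon$, the capacity is about $\epsilon/2$, while randomised response delivers about $\epsilon^2/8$.

(b) *Bernoulli responses.* Let $\mu_-$ and $\mu_+$ be the extreme means, and $\bar\mu$ the average mean under $P$. Then $I(P)$ is at most the smaller of $\bar\mu-\mu_-$ and $\mu_+-\bar\mu$, and $K(P)$ is the larger. So $i+k\le D$ on $\mathcal K$, and $\Phi\ge(2H+L)/D$. Using $P_0$ for a time $2H/D$ and $(0,D,D)$ for a time $L/D$ gives equality. Hence
$$T^\star\sim\frac{2\log M+\log(1/\delta)}{\epsilon\,(\mu_+-\mu_-)}.$$

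(c) *Failure of additivity.* Consider questions with three answers. A respondent is truthful with probability $D$ and otherwise answers uniformly. By Lemma 2(a),
$$(I,J,K)(P)=D\,\big(1-\max P,\ 1-\textstyle\sum_xP(x)^2,\ 1-\min P\big).$$
So $k\le D$ and $2i+k\le2D$ on $\mathcal K$. These inequalities give the lower bound in
$$\Phi(H,L)=\tfrac1D\max\{H+L,\ \tfrac32H+\tfrac12L\}.\tag{2}$$
For the upper bound, use the points $D(\frac23,\frac23,\frac23)$, $D(\frac12,\frac12,1)$ and $D(0,1,1)$. In units of $1/D$, the respective times are $(\frac32(H-L),2L,0)$ if $L\le H$, and $(0,2H,L-H)$ otherwise.

Burnashev's formula with $\mathrm d_\epsilon$ in place of KL would give $(\frac32H+L)/D$. This is strictly larger than (2) whenever $H,L>0$.

**Proof of Theorem 3.** We combine the double change of environment of Azize et al. (2025) with a common reference law, as in Polyanskiy et al. (2010). Let $Q$ attain $C_\epsilon$, and let $R_x$ attain $\mathrm d_\epsilon(W_x,Q)$.

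Under $\theta$, put $x_t=a_t(\theta)$ and couple the response $Y_t$ maximally with $Y_t'\sim R_{x_t}$. Set
$$Z=\sum_{t\le\tau}\Big(\epsilon\,\mathbf 1\{Y_t\ne Y_t'\}+\log\frac{R_{x_t}(Y_t')}{Q(Y_t')}\Big).$$
Group privacy gives $V(\omega\mid y)\,e^{-\epsilon\#\{t:\,y_t\ne y'_t\}}\le V(\omega\mid y')$. Summing over $y$, then $y'$, then $\omega$ yields
$$\mathbb E_\theta[\mathbf 1\{\hat\theta=\theta\}e^{-Z}]\le\mathbb P_Q(\hat\theta=\theta),$$
where all responses have law $Q$ under $\mathbb P_Q$. The right-hand sides sum over $\theta$ to at most 1.

The increments of $Z$ are bounded and have conditional mean at most $C_\epsilon$. By Azuma's inequality, $\mathbb P_\theta(Z>n(C_\epsilon+\eta))\to0$ uniformly, for each $\eta>0$. Hence $1-\delta\le e^{n(C_\epsilon+\eta)}/M+o(1)$. ∎

For Theorem 4, an *environment* $\nu$ assigns a response law $\nu_t$ to each action prefix $(a_1,\dots,a_t)$. Then $\mathbb P_\nu(\omega^t)=\mathbb E\,V(\omega^t\mid Y)$, where the $Y_s\sim\nu_s$ are independent. Put $\bar\epsilon=e^\epsilon-1$. The following lemma is a pointwise version of the bound of Karwa and Vadhan (2018).

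**Lemma 5.** *For an $\epsilon$-global DP policy, any two environments and any prefix,*
$$\mathbb P_\nu(\omega^t)\le\mathbb P_{\nu'}(\omega^t)\exp\Big(\bar\epsilon\sum_{s\le t\wedge\tau}\mathrm{TV}(\nu_s,\nu'_s)\Big).$$

**Proof.** Change one coordinate at a time. With the others integrated out, $V$ becomes a function $g$ with $\max g\le e^\epsilon\min g$. So $\nu_sg-\nu_s'g\le\bar\epsilon\,\mathrm{TV}(\nu_s,\nu_s')\,\nu_s'g$. ∎

**Proof of Theorem 4.** Let $\theta$ be uniform and $n=\mathbb E\tau<\infty$. Fix $\gamma\in(0,1/10)$ and put $\beta=\gamma^3$. We may assume $\delta\le\gamma$, $M\ge\beta^{-2}$ and $\epsilon\le1$.

*Step 1: The time at which the truth becomes public.* Let $b=\lceil\gamma n\rceil$, $g_*=\lceil\gamma^{-2}\rceil$ and $t_g=gb$. Note that $(g_*+1)\beta\le2\gamma$. Let $\rho_g$ be the posterior of $\theta$ given $\omega^{t_g}$. Let $G$ be the largest $g\in\{0,\dots,g_*\}$ with $\rho_g(\theta)\le\beta$, and put $\sigma=t_G$.

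If $G=g_*$, then either $\tau\ge t_{g_*}$, or the answer is wrong, or the answer is correct and has posterior probability at most $\beta$. Hence $\mathbb P(G=g_*)\le\gamma+\delta+\beta\le3\gamma$.

For $t\le\tau$, let $P_t$ be the conditional law of $a_t(\theta)$ given $(G,\omega^t)$. The event $\{t\le\sigma\wedge\tau\}$ is determined by $(G,\omega^t)$. Define $(i,j,k)\in\mathcal K$ by
$$n\,(i,j,k)=\mathbb E\Big[\sum_{t\le\sigma\wedge\tau}(I,J,K)(P_t)+(\tau-\sigma)_+\,(0,D,D)\Big].$$

*Step 2: The first coordinate.* For $g<g_*$, define an environment $\nu^g$ as follows. At times $t\le t_g$, it uses a law $Q_t$ attaining $I(P_t)$, where $P_t$ is computed with $G=g$. It is arbitrary elsewhere. On $\{G=g\}$, Lemma 5 gives
$$\log\frac{\mathbb P_\theta(\omega^{t_{g+1}})}{\mathbb P_{\nu^g}(\omega^{t_{g+1}})}\le Z:=\bar\epsilon\Big(b+\sum_{t\le\sigma\wedge\tau}\mathrm{TV}(W_{a_t(\theta)},Q_t)\Big).$$
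We define $Z$ by the same formula on $\{G=g_*\}$, so that $\mathbb EZ=\bar\epsilon(b+ni)$.

Let $\bar{\mathbb P}$ be the marginal law of the transcript. On $\{G=g\}$ we have $\rho_{g+1}(\theta)>\beta$, so the numerator exceeds $\beta M\,\bar{\mathbb P}(\omega^{t_{g+1}})$. By Markov's inequality, the denominator exceeds $\bar{\mathbb P}(\omega^{t_{g+1}})/\beta$ with probability at most $\beta$. A union bound over $g$ shows that $Z\ge\log(\beta^2M)$ with probability at least $1-5\gamma$. Since $Z\ge0$,
$$\bar\epsilon(b+ni)\ge(1-5\gamma)\log(\beta^2M).\tag{3}$$

*Step 3: The third coordinate.* Put $d(\theta,\theta')=\sum_{t\le\tau}\Delta(a_t(\theta),a_t(\theta'))$. By Lemma 5,
$$\delta\ge\frac1M\sum_\theta\sum_{\omega:\,\hat\theta=\theta}\ \sum_{\theta'\ne\theta}\mathbb P_{\theta'}(\omega)\ge\mathbb E\Big[\mathbf 1\{\hat\theta=\theta\}\sum_{\theta'\ne\theta}e^{-\bar\epsilon d(\theta,\theta')}\Big].$$
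So, with probability at least $1-2\gamma$,
$$\sum_{\theta'\ne\theta}e^{-\bar\epsilon d(\theta,\theta')}\le\delta/\gamma.\tag{4}$$
For fixed $\theta'$, the symbol $a_t(\theta')$ is determined by $\omega^t$. Hence $\mathbb E\,d(\theta,\theta')\le nk$. Applying Jensen's inequality to the sum in (4) gives
$$\tfrac{M}{M-1}\,\bar\epsilon nk\ge(1-2\gamma)\log\big(\gamma(M-1)/\delta\big).\tag{5}$$

*Step 4: The second coordinate.* Now let $\theta'$ be a conditionally independent copy of $\theta$ given $(G,\omega^\sigma)$. For all $m$ and $g$, the definition of $G$ gives $\mathbb P(\theta=m,G=g\mid\omega^{t_g})\le\beta$. Therefore
$$\mathbb P(\theta'=\theta,G=g\mid\omega^{t_g})=\sum_m\frac{\mathbb P(\theta=m,G=g\mid\omega^{t_g})^2}{\mathbb P(G=g\mid\omega^{t_g})}\le\beta,$$
and $\mathbb P(\theta'=\theta)\le2\gamma$.

For $t\le\sigma\wedge\tau$, let $\tilde P_t$ be the law of $a_t(\theta)$ given $(G,\omega^\sigma)$. Under this conditioning, the $t$-th term of $d(\theta,\theta')$ has mean $J(\tilde P_t)$. Also, $\mathbb E[\tilde P_t\mid G,\omega^t]=P_t$. By concavity of $J$, we get $\mathbb E\,d(\theta,\theta')\le nj$. Keeping only the term $\theta'$ in (4) gives
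$$\bar\epsilon nj\ge(1-4\gamma)\log(\gamma/\delta).\tag{6}$$

*Step 5: Combining the three bounds.* Put $\phi=\bar\epsilon n$. By (5), $\phi\to\infty$, so additive terms that depend only on $\gamma$ are eventually below $\gamma\phi$. Then (3), (5) and (6) give
$$\phi\,\big((i,j,k)+2\gamma(1,1,1)\big)\ge(1-5\gamma)(H,L,H+L).$$
All coordinates of $(I,J,K)(P_0)$ are at least $D/2$. Mixing in this point yields $(1+4\gamma/D)\,\phi\ge(1-5\gamma)\,\Phi$. Finally, let $\gamma\to0$. ∎

**Key Changes in Proof.** Berlin et al. (2009) prove Burnashev's converse by splitting time when the posterior concentrates. Here the posterior is based on public information only. The policy may hold much stronger evidence and release it later. Steps 3 and 4 bound the value of this hidden evidence against a uniform competitor and against the last plausible competitor. This is why (1) has three constraints.

## 4. Algorithm Design and Analysis

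Our policies walk down a finite rooted tree. Each internal node has a fixed list of actions, and each leaf has an answer. Each non-root node $v$ has a real *score* $u_v$, computed from the responses collected at its strict ancestors. We set $w_v=1/(1+e^{u_v})$, with $u_v=-\infty$ and $w_v=1$ at the root.

> **Algorithm 1: Logistic tree policy**
> 1. Start at the root.
> 2. At an internal node $v$, play its actions and compute the scores of its children.
> 3. Move to child $c$ with probability $w_c/w_v$. With the remaining probability, output $\perp$.
> 4. At a leaf, output its answer. Otherwise, return to line 2.

We write $u^+=\max(u,0)$ and $u^-=\max(-u,0)$.

**Proposition 6 (Privacy analysis).** *Suppose that changing one response changes each score by at most $\epsilon_0$. Let $\kappa\le1/2$. Suppose that for each internal node $v$ and each response list, some child $c^*$ satisfies*
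$$e^{u_v-u_{c^*}}+4\sum_{c\ne c^*}\exp\big(u_v^++u_{c^*}^--u_c\big)\le\kappa,\tag{7}$$
*where $c$ ranges over the children of $v$. Then Algorithm 1 is well defined and $(1+4\kappa)\epsilon_0$-global DP.*

**Discussions.** (a) Node $v$ is reached with probability exactly $w_v$. No normalising constant is involved, so the factor two of the exponential mechanism disappears. (b) A response may enter the scores at every later depth, yet the guarantee does not depend on the depth. (c) Our scores measure distance to well-behaved data, as in inverse sensitivity mechanisms (Asi and Duchi, 2020). The difficulty is to make the probability of $\perp$ private.

**Proof.** Fix $v$, a list $y$ and the corresponding child $c^*$. Direct computation gives
$$w_v-\sum_cw_c=w_v(1-w_{c^*})(1-q),\qquad q=e^{u_v-u_{c^*}}+\sum_{c\ne c^*}\frac{w_c}{w_v(1-w_{c^*})}.\tag{8}$$
We have $w_c\le e^{-u_c}$, $1/w_v\le2e^{u_v^+}$ and $1/(1-w_{c^*})\le2e^{u_{c^*}^-}$. So $q\le\kappa$. Hence the algorithm is well defined, and $u_v\le u_c$ for all children and all lists. The quantity (8) is the probability of outputting $\perp$ at $v$.

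Now pass to a neighbouring list $y'$, keeping the same $c^*$ in the identity (8). As a function of $(u_v,u_{c^*})$, the gradient of $\log(w_v(1-w_{c^*}))$ has $\ell_1$ norm $1-w_v+w_{c^*}$. This is at most 1 on the convex region $u_v\le u_{c^*}$. So $w_v(1-w_{c^*})$ changes by a factor of at most $e^{\epsilon_0}$, and the same is true at the root.

It follows that each term of $q$ changes by a factor of at most $e^{2\epsilon_0}$. Thus
$$1-q(y')\le1-e^{-2\epsilon_0}q(y)\le(1-q(y))(1+4\kappa\epsilon_0).$$
So (8) grows by a factor of at most $e^{(1+4\kappa)\epsilon_0}$. Leaf probabilities change by a factor of at most $e^{\epsilon_0}$. The transcript is a function of the final node, which concludes the proof. ∎

**Theorem 7 (Matching upper bounds).** *For every channel $W$:*

*(a) For all $\epsilon>0$ and $\delta\in(0,1)$, we have $\frac1n\log M^\star(n,\delta)\to C_\epsilon$. Non-adaptive actions suffice.*

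*(b) As $(\epsilon,\delta,1/M)\to0$ in any manner, $T^\star(M,\delta)=(1+o(1))\,\Phi(H,L)/\epsilon$.*

**Proof Sketch.** For (a), we use a random code and a tree of depth one. The scores come from the dual of $C_\epsilon$. Condition (7) must be checked on all response lists, including atypical ones.

For (b), the policy publishes $\theta$ one digit at a time. The surviving hypotheses receive random codewords. All discarded hypotheses receive one spare word that is far from these codewords. Each stage therefore reveals a new digit and also confirms the earlier ones. The classical optimal scheme (Yamamoto and Itoh, 1979) performs these two tasks separately. The overlap is possible because a private policy learns $\theta$ long before it may publish it. The proofs are in Appendices C and D.

The same mechanism applies when the actions cannot be designed. In the passive model, let $n^\star$ be the smallest fixed sample size that allows error $\delta$ under $\epsilon$-DP. Assume $\alpha=\min_{\theta\ne\theta'}\Delta(\theta,\theta')>0$, and put
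$$\mathrm{rad}(S)=\min_Q\max_{\theta\in S}\mathrm{TV}(W_\theta,Q),\qquad\Gamma=\max_{S\subseteq[M],\,|S|\ge2}\frac{\log|S|}{\mathrm{rad}(S)}.$$

**Theorem 8 (Arbitrary finite classes).** *For each $\eta>0$ there is a constant $c_\eta$ such that, for every class, every $\epsilon>0$ and every $\delta\le1/2$,*
$$\frac{\Gamma-2/\alpha}{e^\epsilon-1}\le n^\star\le(1+\eta)\frac\Gamma\epsilon+c_\eta\Big(\frac{\log(M/\delta)}{\alpha^2}+\frac{\log(1/\delta)}{\alpha\epsilon}\Big).$$

**Comments.** (a) The constant $c_\eta$ does not depend on the class or on $\mathcal Y$. For fixed $\delta$, we get $n^\star\sim\Gamma/\epsilon$ whenever $\epsilon\to0$, $\alpha\Gamma\to\infty$ and $\Gamma/\epsilon\gg\log M/\alpha^2$. The proof is in Appendix E.

(b) Consider learning a $d$-bit parity from uniform examples with label noise $p<1/2$, where whole examples are private (Kasiviswanathan et al., 2011). Put $s=1-2p$. With respect to the uniform law, the densities are $1+s\chi_\theta$, where the $\chi_\theta$ are orthonormal and $\pm1$-valued. Thus $\alpha=s/2$, and the uniform centre gives $\mathrm{rad}(S)\le s/2$. Lemma 2(a) with $\lambda=1/2$ gives
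$$\mathrm{rad}(S)\ge\tfrac s2\Big(1-\mathbb E\big|\tfrac1{|S|}\textstyle\sum_{\theta\in S}\chi_\theta\big|\Big)\ge\tfrac s2\big(1-|S|^{-1/2}\big).$$
Hence $n^\star\sim 2d\log2/(\epsilon s)$ as $d\to\infty$ and $\epsilon/s\to0$.

## 5. The Price of Forgetting

We now turn to Q2 and to regret, the expected shortfall of the total reward relative to the best arm.

**Definition 9 (Single-use policy).** *A single-use policy stores each reward without reading it. At any time, it may consume a nonempty set of unused rewards by passing them to an $\epsilon$-DP mechanism and releasing the output. All its choices of arms, sets and mechanisms depend only on earlier releases and on a random seed.*

The mechanisms can be arbitrary. The class contains DP-SE, AdaP-KLUCB and Lazy-DP-TS, as well as DP-KLUCB and DP-IMED of Azize et al. (2025).

**Theorem 10.** *For every $\epsilon\le1/200$, there are a horizon $T$ and a finite structured bandit with rewards in $\{0,\frac12,1\}$ such that:*

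*(a) some $\epsilon$-global DP policy has regret at most $50\epsilon T$ under every hypothesis;*

*(b) every single-use policy has regret at least $T/3$ under some hypothesis.*

**Proof Sketch.** The best arm lies behind about $1/\epsilon$ doors. The password of each door depends on a long key and on a challenge found behind the previous door. A general policy reads the key once and releases only the short passwords. A single-use policy must either read much of the key again at every door or publish much of it. Both options cost a factor $1/\epsilon$. Pointer chasing was used in a related way for local DP by Joseph et al. (2020). The proof is in Appendix F.

## 6. Discussions and Future Works

The divergence $\mathrm d_\epsilon$ determines the private price of many hypotheses, as it does the price of confidence. The way these prices combine has no classical counterpart, because a private policy can know more than it has published. For the same reason, access to old raw rewards can change the order of the regret.

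Three questions remain open. We determine the joint cost only as $\epsilon\to0$, so its value at fixed $\epsilon$ is unknown. Our policies enumerate the hypotheses and are not computationally efficient. Finally, the bandit of Theorem 10 is built for the purpose, and we do not know whether a similar gap occurs in linear bandits.

## References

- Acharya, Sun, Zhang (2021). Differentially private Assouad, Fano, and Le Cam. *ALT*.
- Asi, Duchi (2020). Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. *NeurIPS*.
- Azize, Basu (2022). When privacy meets partial information: a refined analysis of differentially private bandits. *NeurIPS*.
- Azize, Wu, Honda, Orabona, Ito, Basu (2025). Optimal regret of Bernoulli bandits under global differential privacy. arXiv:2505.05613.
- Berlin, Nakiboğlu, Rimoldi, Telatar (2009). A simple converse of Burnashev's reliability function. *IEEE Trans. Inf. Theory*.
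- Blinovsky (1986). Bounds for codes in the case of list decoding of finite volume. *Probl. Inf. Transm.*
- Bousquet, Kane, Moran (2019). The optimal approximation factor in density estimation. *COLT*.
- Bun, Kamath, Steinke, Wu (2019). Private hypothesis selection. *NeurIPS*.
- Burnashev (1976). Data transmission over a discrete channel with feedback: random transmission time. *Probl. Inf. Transm.*
- Canonne, Kamath, McMillan, Smith, Ullman (2019). The structure of optimal private tests for simple hypotheses. *STOC*.
- Chen, Bian, Wu, Tan (2026). Asymptotically optimal best arm identification with fixed-budget under differential privacy. arXiv:2610.04600.
- Dwork, McSherry, Nissim, Smith (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.
- Hardt, Talwar (2010). On the geometry of differential privacy. *STOC*.
- Hu, Hegde (2022). Near-optimal Thompson sampling-based algorithms for differentially private stochastic bandits. *UAI*.
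- Jacobsen, Gonzalez, Brown, Fawaz, Ramdas (2026). Optimal rates for differentially private hypothesis testing with e-values. arXiv:2605.28952.
- Joseph, Mao, Roth (2020). Exponential separations in local differential privacy. *SODA*.
- Jourdan, Azize (2025). Optimal best arm identification under differential privacy. *NeurIPS*.
- Karwa, Vadhan (2018). Finite sample differentially private confidence intervals. *ITCS*.
- Kasiviswanathan, Lee, Nissim, Raskhodnikova, Smith (2011). What can we learn privately? *SIAM J. Comput.*
- McSherry, Talwar (2007). Mechanism design via differential privacy. *FOCS*.
- Miltersen (1993). The bit probe complexity measure revisited. *STACS*.
- Polyanskiy, Poor, Verdú (2010). Channel coding rate in the finite blocklength regime. *IEEE Trans. Inf. Theory*.
- Rényi (1961). On a problem of information theory. *MTA Mat. Kut. Int. Közl.*
- Sajed, Sheffet (2019). An optimal private stochastic-MAB algorithm based on an optimal private stopping rule. *ICML*.
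- Shannon (1948). A mathematical theory of communication. *Bell Syst. Tech. J.*
- Sun, Zhou (2026). Privacy-resolution tradeoff for adaptive noisy twenty questions estimation. arXiv:2601.16825.
- Tsitsiklis, Xu, Xu (2018). Private sequential learning. arXiv:1805.02136.
- Yamamoto, Itoh (1979). Asymptotic performance of a modified Schalkwijk–Barron scheme for channels with noiseless feedback. *IEEE Trans. Inf. Theory*.

## Appendix A. Outline

Appendix B proves Lemma 2. Appendices C and D prove the two parts of Theorem 7. Appendices E and F prove Theorems 8 and 10. Auxiliary notation is local to each appendix.

## Appendix B. Proof of Lemma 2

(a) We have
$$1-\mathbb E\,\mathrm{TV}(W_X,Q)=\sum_y\mathbb E\min(W_X(y),Q(y))=\sum_y\int_0^{Q(y)}F_y.$$
This is concave and nondecreasing in $Q$. By Lagrange duality for the constraint $\sum_yQ(y)\le1$, its maximum is $\min_{\lambda\in[0,1]}\{\lambda+\sum_y\int(F_y-\lambda)_+\}$. The formula follows from $\sum_y\int F_y=1$.

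(b) We have $J(P)=\sum_y\int F_y(1-F_y)$, and $F_y(u)$ is linear in $P$.

(c) Let $\lambda$ attain the maximum in (a), and put $\gamma=\ell^{-1/2}$. Define
$$g(F)=\int_0^1\psi\big(F,(1-\gamma)\lambda+\gamma v\big)\,dv.$$
The function $\psi$ is concave in its second argument, and $\int_0^1\psi(F,v)\,dv=F(1-F)/2$. Hence $g(F)\ge(1-\gamma)\psi(F,\lambda)+\gamma F(1-F)/2$.

Moreover, $g'$ is $(1/\gamma)$-Lipschitz. The empirical version $\hat F$ of $F=F_y(u)$ has mean $F$ and variance $F(1-F)/\ell$. So
$$\mathbb Eg(\hat F)\ge g(F)-\frac{F(1-F)}{2\gamma\ell}\ge(1-\gamma)\psi(F,\lambda).$$
By (a), $I(\hat P)\ge\sum_y\int g(\hat F_y)$. Taking expectations concludes the proof. ∎

## Appendix C. Proof of Theorem 7(a)

*Step 1: Duality.* Write $\epsilon\mathrm{TV}(P,R)=\max_{f\in[0,\epsilon]^{\mathcal Y}}(Pf-Rf)$. The minimax theorem and the Gibbs variational formula give
$$\mathrm d_\epsilon(P,Q)=\max_{f\in[0,\epsilon]^{\mathcal Y}}\{Pf-\log Qe^f\}=\max_{f\in\mathcal F}\{Pf+1-Qe^f\},$$
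where $\mathcal F=\{f\in[-\epsilon,\epsilon]^{\mathcal Y}:\max f-\min f\le\epsilon\}$. The second equality follows by optimising over constant shifts of $f$. In particular, $\mathrm d_\epsilon$ is convex and continuous in $Q$.

Two more applications of the minimax theorem give
$$C_\epsilon=\max_P\max_{(f_x)\in\mathcal F^{\mathcal X}}\Big\{\sum_xP(x)W_xf_x+1-Z\Big\},\qquad Z=\max_y\sum_xP(x)e^{f_x(y)}.$$
Take a maximiser, fix $\lambda\in(0,1)$, and replace $f_x$ by $\lambda(f_x-\log Z)$. Using $-\log Z\ge1-Z$ and Jensen's inequality, we get
$$\max f_x-\min f_x\le\lambda\epsilon,\qquad\max_y\sum_xP(x)e^{f_x(y)}\le1,\qquad\sum_xP(x)W_xf_x\ge\lambda C_\epsilon.\tag{9}$$

*Step 2: Code and scores.* Fix $0<\eta<\lambda C_\epsilon/3$. Put $s=n(\lambda C_\epsilon-\eta)$ and $M=\lfloor e^{s-2\eta n}\rfloor$. Draw the symbols $a_t(\theta)$ independently from $P$. The root plays $a_1,\dots,a_n$ and has one leaf for each $\theta$. Define
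$$S_\theta=\sum_tf_{a_t(\theta)}(y_t),\qquad g_\theta=(s-S_\theta)_+,\qquad h_\theta=\max\Big\{g_\theta,\ \eta n-\min_{\theta'\ne\theta}g_{\theta'}\Big\}.$$
The scores $u_\theta=h_\theta-\eta n/8$ have sensitivity at most $\lambda\epsilon$. For distinct hypotheses, $h_\theta+h_{\theta'}\ge\eta n$.

*Step 3: Privacy.* Fix $y$ and put $\xi_\theta=\min\{1,e^{S_\theta-s+\eta n/2}\}$. Over the choice of the code, these variables are independent and lie in $[0,1]$. By (9), their means sum to at most 1, so $\mathbb E\exp(\sum_\theta\xi_\theta)\le e^2$. By Markov's inequality and a union bound, with probability at least $1-e^22^{-n}$,
$$\sum_\theta\xi_\theta\le n\log(2|\mathcal Y|)\quad\text{for all }y\in\mathcal Y^n.$$
If the code fails this test, the policy outputs $\perp$ without reading any data.

Otherwise, let $c^*$ minimise $h_\theta$. Every other $\theta$ has $h_\theta\ge\max\{g_\theta,\eta n/2\}$, so $e^{-h_\theta}\le e^{-\eta n/2}\xi_\theta$. The left side of (7) is then at most $4n\log(2|\mathcal Y|)e^{-\eta n/4}$, which tends to 0. By Proposition 6, the policy is $\epsilon$-global DP for large $n$.

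*Step 4: Error.* Under $\theta$, the law of large numbers gives $S_\theta\ge s$ with probability $1-o(1)$. The other codewords are independent of the responses. By (9), one of them has $S_{\theta'}>s-\eta n$ with probability at most $Me^{-s+\eta n}\le e^{-\eta n}$. Outside these events, $h_\theta=0$ and $w_\theta=1-o(1)$.

So the error vanishes at rate $\lambda C_\epsilon-3\eta$. Letting $\lambda\to1$ and $\eta\to0$, and using Theorem 3, concludes the proof. ∎

## Appendix D. Proof of Theorem 7(b)

*Step 1: Parameters.* Fix $\eta\in(0,1/4)$ and put
$$\zeta=\frac{\eta D}{16},\quad m=\lceil1/\zeta\rceil,\quad\ell=\lceil4/\zeta^2\rceil,\quad R=\log\frac{4\ell+2}{\eta},\quad\epsilon_0=\frac{\epsilon}{1+4\eta}.$$
A *block* repeats one action $b$ times and records the empirical law $\hat W$ of the responses. Choose the constant $b$ so that, for responses with any law $W_x$,
$$\mathbb E\,\mathrm{TV}(\hat W,W_x)\le\eta\zeta/(m+1).\tag{10}$$
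Put $h=b\epsilon_0$. For small $\epsilon$ we have $h\le1$, and then (10) gives $\mathbb E\,e^{h\mathrm{TV}(\hat W,W_x)}\le e^{h\zeta}$.

Take an optimal solution of (1) and add the point of $P_0$ for a time $\eta\Phi$. This gives times $\Phi_1\ge\eta\Phi$ and $\Phi_2\ge0$ with $\Phi_1+\Phi_2=(1+\eta)\Phi$, and a random law $P$ on $\mathcal X$. The means $\bar I,\bar J,\bar K$ of $I(P),J(P),K(P)$ satisfy
$$\Phi_1(\bar I,\bar J,\bar K)+\Phi_2(0,D,D)\ge(H,L,H+L)+8\zeta\Phi\,(1,1,1).\tag{11}$$
In particular, $\bar K\ge\bar J\ge\bar I\ge4\zeta$. Also, $\Phi\ge H\to\infty$. Set $N=\lceil\Phi_1/(mh)\rceil$ and $N'=\lceil\Phi_2/h\rceil$.

*Step 2: The code.* There are words $x(\theta)\in\mathcal X^N$ and a spare word $z\in\mathcal X^N$ with the following properties.

- **(P1)** $\sum_t\Delta(x_t(\theta),x_t(\theta'))\ge N(\bar J-\zeta)$ for all $\theta\ne\theta'$.
- **(P2)** $\sum_t\Delta(x_t(\theta),z_t)\ge N(\bar K-\zeta)$ for all $\theta$.
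- **(P3)** For any laws $Q_1,\dots,Q_N$, fewer than $\ell$ hypotheses satisfy $\sum_t\mathrm{TV}(W_{x_t(\theta)},Q_t)<N(\bar I-\zeta)$.

To construct them, draw an independent copy of $P$ for each $t$. Draw the symbols $x_t(\theta)$ independently from it, and let $z_t$ attain $K(P)$.

For (P3), we use the average radius, as in list decoding (Blinovsky, 1986). It suffices that every set of $\ell$ hypotheses has $\sum_tI(\hat P_t)\ge N(\bar I-\zeta)$, where $\hat P_t$ is the empirical law of their $t$-th symbols. By Lemma 2(c), each term has mean at least $\bar I-\zeta/2$.

By Hoeffding's inequality, some property fails with probability at most $3M^\ell e^{-N\zeta^2/2}$. Since $N\ge\eta H/(mb\epsilon)$, this is below 1 for small $\epsilon$.

*Step 3: The tree.* Label the hypotheses by distinct strings of $m$ digits in base $B=\lceil M^{1/m}\rceil\le2e^{H/m}$. The nodes of depth $s\le m$ are the label prefixes of length $s$.

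A node $v$ of depth $s-1<m$ plays *stage* $s$, which has $N$ blocks. In block $t$, the action sends $\theta$ to $x_t(\theta)$ if $\theta$ extends $v$, and to $z_t$ otherwise.

A node $\theta$ of depth $m$ plays stage $m+1$, which has $N'$ blocks. Its action sends $\theta$ to $x^+$ and all other hypotheses to $x^-$, where $\Delta(x^+,x^-)=D$. Its only child is a leaf with answer $\theta$.

Let $\hat W_{s,t}$ be the empirical law in block $t$ of stage $s$. Define, for $s\le m$,
$$e_s(\theta)=h\Big(\sum_{t\le N}\mathrm{TV}(\hat W_{s,t},W_{x_t(\theta)})-\zeta N\Big)_+,\qquad e_{m+1}(\theta)=h\Big(\sum_{t\le N'}\mathrm{TV}(\hat W_{m+1,t},W_{x^+})-\zeta N'\Big)_+.$$
For a node $v$ of depth $s\ge1$, put
$$\mu_v=\min_{\theta\text{ below }v}\ \sum_{r\le s}e_r(\theta),\qquad u_v=\mu_v-(m+2-s)R.$$
At the root, put $\mu_v=0$. Each score has sensitivity at most $h/b=\epsilon_0$.

*Step 4: Privacy.* Every child $c$ of $v$ has $u_c\ge u_v+R$. So the first term of (7) is at most $e^{-R}$, which settles depth $m$. Let $v$ have depth $s-1<m$, and let $c^*$ be a child with the smallest score. Call a child *near* if some $\theta$ below it has $e_s(\theta)<hN(\bar I-2\zeta)$. By (P3), fewer than $\ell$ children are near.

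By (11), a child that is not near has $\mu_c\ge\mu_v+(H+4\zeta\Phi)/m$. Also, $u_v^+\le\mu_v$ and $u_{c^*}^-\le(m+1)R$. So these children contribute at most $8\exp(2(m+1)R-4\zeta\Phi/m)=o(1)$ to (7).

For the near children other than $c^*$, there are two cases.

- If $u_{c^*}\ge R$, then $u_{c^*}^-=0$ and $u_c\ge u_v^++R$. Their contribution is at most $4\ell e^{-R}$.
- If $u_{c^*}<R$, then $\mu_v<(m+2)R$, and some $\theta^*$ below $c^*$ has $e_s(\theta^*)<(m+2)R$. By (P1) and the triangle inequality, every $\theta\ne\theta^*$ satisfies
$$e_s(\theta)+e_s(\theta^*)\ge hN(\bar J-3\zeta)\ge\zeta\eta\Phi/m.$$
So $u_c\to\infty$ uniformly over $c\ne c^*$, while $u_v^+$ and $u_{c^*}^-$ stay bounded. Their contribution is $o(1)$.

Thus (7) eventually holds with $\kappa=\eta$, and the policy is $\epsilon$-global DP.

*Step 5: Error.* The probability of a leaf is the mean of its weight $w$, when the responses are generated by the actions on its path.

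Under $\theta$ and on the path to $\theta$, Markov's inequality and (10) show that all the $e_s(\theta)$ vanish with probability at least $1-\eta$. The leaf then has score $-R$. So the answer is correct with probability at least $1-2\eta$.

Now let the truth be $\theta'\ne\theta$, and let $t$ range over all blocks on the path to $\theta$. By the triangle inequality,
$$\sum_se_s(\theta)\ge h\sum_t\Big(\Delta(a_t(\theta),a_t(\theta'))-\mathrm{TV}(\hat W_t,W_{a_t(\theta')})-\zeta\Big).$$
Since $w\le e^{-u}$ and the blocks are independent, the answer $\theta$ has probability at most
$$\exp\Big(R-h\sum_t\big(\Delta(a_t(\theta),a_t(\theta'))-2\zeta\big)\Big).$$
Suppose the two labels first differ at digit $s$. Then (P1) applies to stages $1,\dots,s$, and (P2) applies to stages $s+1,\dots,m$. By (11), the term subtracted from $R$ is at least
$$\tfrac sm\Phi_1\bar J+\big(1-\tfrac sm\big)\Phi_1\bar K+\Phi_2D-6\zeta\Phi\ \ge\ L+\big(1-\tfrac sm\big)H+2\zeta\Phi.$$
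There are at most $B^{m-s+1}\le2^m\exp((1-\frac sm)H+\zeta\Phi)$ such hypotheses $\theta$. So a wrong leaf is reached with probability at most $m2^me^{R-\zeta\Phi}\delta$, which is eventually below $\delta/2$.

*Step 6: Restarts.* Whenever the walk returns $\perp$, restart it on fresh participants. The probability of a sequence of outcomes is a product, and a given response affects only one factor. So privacy is preserved.

The final error is at most $\delta/(2(1-2\eta))\le\delta$. The expected length is at most
$$\frac{b(mN+N')}{1-2\eta}\le\frac{(1+\eta)(1+4\eta)\Phi/\epsilon+b(m+1)}{1-2\eta}.$$
Letting $\eta\to0$ and using Theorem 4 concludes the proof. ∎

## Appendix E. Proof of Theorem 8

*Lower bound.* Let $S$ attain $\Gamma$ and let $Q$ attain $\mathrm{rad}(S)$. By Lemma 5,
$$1\ge\sum_{\theta\in S}\mathbb P_Q(\hat\theta=\theta)\ge\tfrac12|S|\,e^{-\bar\epsilon n\,\mathrm{rad}(S)}.$$
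Rearranging and using $\mathrm{rad}(S)\ge\alpha/2$ gives the claim.

*Upper bound.* It suffices to obtain a factor $1+O(\eta)$ for $\eta\le1/10$. Put $\ell=\lceil\eta^{-2}\rceil$, $\epsilon_0=\epsilon/(1+4\eta)$ and $R=\log(2/\delta)$.

We use tests that compare several hypotheses at once, in the spirit of Bousquet et al. (2019). Consider a tuple $(\theta_1,\dots,\theta_\ell)$ with empirical law $\hat P$. By the minimax theorem, there are functions $f_1,\dots,f_\ell:\mathcal Y\to[0,1]$ such that
$$\frac1\ell\sum_i(W_{\theta_i}f_i-Qf_i)\ge I(\hat P)\quad\text{for every law }Q.$$
Let $\mathcal F$ collect these functions over all tuples, so that $|\mathcal F|\le\ell M^\ell$. With $\hat W$ the empirical law of the data, set
$$g_\theta=\max_{f\in\mathcal F}(W_\theta f-\hat Wf),\qquad u_\theta=\epsilon_0n\,(g_\theta-\eta\alpha)_+-R.$$
We run Algorithm 1 with depth one. The scores have sensitivity at most $\epsilon_0$.

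For any set $S$, the minimax theorem gives a law $P$ on $S$ with $I(P)=\mathrm{rad}(S)$. Sample a tuple from $P$ and take $Q=\hat W$. By Lemma 2(c), every dataset satisfies
$$\max_{\theta\in S}g_\theta\ge\mathbb E\,I(\hat P)\ge(1-\eta)\,\mathrm{rad}(S).$$
Apply this to the set $S$ of the $j\ge2$ hypotheses with the smallest $g_\theta$. Since $\mathrm{rad}(S)\ge\max\{\alpha/2,(\log j)/\Gamma\}$, the $j$-th smallest value satisfies
$$g_{(j)}-\eta\alpha\ge(1-5\eta)\frac{\log j}{\Gamma}+\eta\alpha.$$

Choose the smallest $n$ such that
$$\epsilon_0n\ge\frac{1+\eta}{1-5\eta}\,\Gamma,\qquad\epsilon_0n\eta\alpha\ge2R+\log\frac4{\eta^2},\qquad2n\eta^2\alpha^2\ge\log\frac{2\ell M^\ell}\delta.$$
By the first two conditions, the left side of (7) is at most $4e^{2R-\epsilon_0n\eta\alpha}\sum_{j\ge2}j^{-1-\eta}\le\eta$. So the policy is $\epsilon$-DP.

By the third condition and Hoeffding's inequality, the true hypothesis has $g_\theta\le\eta\alpha$ with probability at least $1-\delta/2$. In that case, $w_\theta\ge1-\delta/2$. ∎

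## Appendix F. Proof of Theorem 10

Fix $\epsilon$, and let $N\to\infty$ through multiples of 8. Put
$$k=\lceil1/\epsilon\rceil,\qquad b=\lceil N^{1/3}\rceil,\qquad q=N/4,\qquad T=kN/8.$$
By the Gilbert–Varshamov bound, there is a code $E:\{0,1\}^N\to\{0,1\}^{5N}$ with minimum distance at least $N$.

*Step 1: A hard function.* A *predictor* is a family $(\mathcal T_c)_{c\in\{0,1\}^b}$ of decision trees. Each tree reads $q$ bits of $E(F)$, for a key $F\in\{0,1\}^N$, and outputs $b$ bits. Given a function $\varphi:\{0,1\}^N\times\{0,1\}^b\to\{0,1\}^b$, call $F$ *easy* for the predictor if $\mathcal T_c$ outputs $\varphi(F,c)$ for at least $N$ values of $c$.

There is a $\varphi$ for which every predictor has fewer than $m=2^{N/2}$ easy keys. This follows by counting, as for bit probes (Miltersen, 1993). Draw $\varphi$ uniformly and fix a predictor. The keys are easy independently, each with probability at most $1/N!\le2^{-N}$. So at least $m$ keys are easy with probability at most $1/m!\le2^{-m}$. The binary logarithm of the number of predictors is at most $2^{b+q}(b+\log_25N)=o(m)$. A union bound gives the required $\varphi$.

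*Step 2: The bandit.* A hypothesis consists of a key $F$ and challenges $c_1,\dots,c_k\in\{0,1\}^b$. The passwords are $p_0=0^b$ and $p_j=\varphi(F,c_j)$. The rewards are deterministic.

- Key arm $i\le5N$ pays $E(F)_i/2$.
- Door $j\le k$ has arms $(j,p,i)$, for $p\in\{0,1\}^b$ and $i\le b$. Such an arm pays $c_{j,i}/2$ if $p=p_{j-1}$, and 0 otherwise.
- Door $k+1$ has arms $(k+1,p)$. Such an arm pays 1 if $p=p_k$, and 0 otherwise.

*Step 3: Proof of (a).* Pull each key arm once, and set $\hat p_0=p_0$. For $j=1,\dots,k$, pull each arm $(j,\hat p_{j-1},i)$ exactly $r=\lfloor N/(kb)\rfloor$ times. Then draw $\hat p_j=p$ with probability proportional to $\exp(-\epsilon\,\mathrm{cost}(p)/(2k))$. Here, $\mathrm{cost}(p)$ is the smallest number of key rewards and door-$j$ rewards that must change in order to spell a pair $(F,c)$ with $\varphi(F,c)=p$. Finally, play $(k+1,\hat p_k)$ until time $T$.

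This is a composition of $k$ exponential mechanisms with budget $\epsilon/k$ each, so it is $\epsilon$-global DP. If $\hat p_{j-1}$ is correct, then $p_j$ has cost 0 and all other passwords have cost at least $r$. So the policy fails with probability at most $k2^be^{-\epsilon r/(2k)}=o(1)$. Its regret is at most $6N+o(T)\le50\epsilon T$.

*Step 4: Premature openings.* Fix a single-use policy and draw the hypothesis uniformly. We count the seed as a first release. A door *opens* when one of its arms is first pulled with the correct password. The opening of door $j+1$ is *premature* if door $j$ is still closed, or if at most $q$ key rewards have been consumed since door $j$ opened.

Each reward is consumed at most once. So opening door $k+1$ with no premature opening takes more than $kq>T$ pulls. All arms but the best have gap at least $1/2$. To prove (b), it therefore suffices to show that a premature opening has probability $o(1)$.

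Let *game $j$* be the experiment in which all doors after $j$ always pay 0. Let $B_j$ be the event that door $j+1$ opens prematurely in game $j$. If the first premature opening of the real experiment concerns door $j+1$, then no door after $j$ has opened earlier. The two experiments thus agree up to that pull. It remains to show that $\mathbb P(B_j)=o(1)$ for each $j\le k$.

*Step 5: Reduction to a predictor.* In game $j$, let $Z$ consist of:

- the time at which door $j$ opens, possibly $\infty$;
- the releases made before that time;
- the strings $c_1,\dots,c_{j-1}$ and $p_1,\dots,p_{j-1}$.

Then $c_j$ is independent of $(F,Z)$.

By group privacy and single use, under any hypothesis the law of the full release sequence is at most $e^{\epsilon T}$ times its law when all rewards are 0. Moreover, $Z$ is a function of this sequence and of a variable with at most $(T+1)4^{kb}$ values. So there is a law $\mu$, not depending on $F$, such that
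$$\mathbb P(Z\in\cdot\mid F)\le\Lambda\,\mu(\cdot),\qquad\Lambda=(T+1)4^{kb}e^{\epsilon T}.\tag{12}$$
Since $\epsilon T\le N/4$ and $e^{1/4}<2^{0.37}$, we have $\Lambda\le2^{0.4N}$ for large $N$.

Given $Z$ and $c_j$, simulate the rest of game $j$ using independent randomness $U$. All door rewards are known. A bit of $E(F)$ needs to be read only when the corresponding key reward is consumed. Stop before a release that would bring the number of key rewards consumed in the simulation above $q$.

List all passwords tried at door $j+1$ since the start of the game. Pad this list to length $T$, and use $U$ to output a uniform entry. The output equals $\varphi(F,c_j)$ with probability at least $\mathbb P(B_j)/T$.

For each value of $(Z,U)$, this procedure is a predictor indexed by $c_j$. By (12) and Step 1, the key is easy for it with probability at most $\Lambda2^{-N/2}$. If the key is not easy, the output is correct with probability at most $N2^{-b}$, because $c_j$ is uniform and independent of $(F,Z,U)$. Hence
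$$\mathbb P(B_j)\le T\big(2^{-N/10}+N2^{-b}\big)=o(1),$$
uniformly over single-use policies. The average regret is therefore at least $(1-o(1))\,T/2\ge T/3$. ∎
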